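# Finding a negative cycle in a random network in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a sparse random network must be read in order to find a negative cycle. The network has $n$ vertices, independent out-degrees of mean $c>1$ and finite variance, uniformly random arc heads, and independent bounded arc lengths whose smallest value has probability less than $1/c$. Suppose the lengths lie $\epsilon$ below the threshold at which negative cycles become abundant, and put $N=\exp(\kappa/\sqrt\epsilon)$ for an explicit constant $\kappa$. We show that as $\epsilon\to0$, with $n\ge N^{1+\gamma}$ for a fixed $\gamma>0$, the number of adjacency lists that must be read and the time that suffices are both $(\sqrt n\,N^{1/4}+N)\,N^{o(1)}$. For fixed $\epsilon>0$ both are $\Theta(\sqrt n)$. For Poisson out-degrees, the factor $N^{1/4}$ disappears if incoming arcs can also be read. On the same networks, the Bellman–Ford–Moore algorithm and the algorithms of Tarjan and Pallottino need $\Omega(n/\log n)$ scans.

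**Key words.** negative-length cycles – random networks – sublinear algorithms – query complexity – branching random walks

## 1. Introduction

A *negative cycle* in a network is a directed cycle whose arc lengths have a negative sum. To certify that there is no such cycle, an algorithm has to read the network. To exhibit one, it may read much less. We determine how much less when the network is sparse and random.

In the worst case, shortest paths with negative lengths can now be computed in near-linear time for integral lengths [3] and in almost-linear time for real ones [8]. These bounds say nothing about stopping early. Cherkassky and Goldberg [5] observed early stopping in their Rand-5 experiment, in which the arc lengths of a random graph of degree five are gradually lowered. Running times first rise and then fall, and in the end every code scans only a small fraction of the vertices. Referring to a model of Spirakis and Tsakalidis [13], they suggest that with symmetric lengths and average degree above two, an incremental graph algorithm may take constant expected time. They also note that some codes stop much sooner than others. This raises the question of how soon an algorithm can stop, as a function of the distance to the threshold.

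We answer this question for networks with independent adjacency lists and bounded lengths, under the assumptions of Section 2. Let the lengths lie $\epsilon$ below the threshold, and let $N=\exp(\kappa/\sqrt\epsilon)$. For small $\epsilon$ and $n\ge N^{1+\gamma}$, the optimal cost is
$$\sqrt n\,N^{1/4}+N$$
up to a factor $N^{o(1)}$. Thus when $N=n^\alpha$ with $0<\alpha<1$, the exponent of the cost is $1/2+\alpha/4$ up to $\alpha=2/3$, and $\alpha$ from there on. For $\alpha>1$ the negative cycles cover only $n^{o(1)}$ vertices. For fixed $\epsilon>0$ the cost is $\Theta(\sqrt n)$, so constant time is impossible at constant average degree. The queue-based algorithms of [5] are far from this optimum: they need $\Omega(n/\log n)$ scans.

The exponent $1/4$ has the following informal explanation. By reading $q$ lists one can find a path of length about $-q/N$. Extending such a path until it runs into itself would cost about $\sqrt{nN}$. It is better to prepare a large target first. Reading $q$ lists produces about $q^2/n$ pairs of arcs with a common head. These can be used to merge $q^2/n$ paths, each with $q/N$ arcs, into a *funnel*. A negative path that starts at the outlet of the funnel closes a negative cycle by returning to any vertex of the funnel. This happens when $q\cdot(q^2/n)(q/N)\approx n$, that is, when $q\approx\sqrt nN^{1/4}$. Our lower bound shows that no adaptive strategy does essentially better. For Poisson degrees we also show that the factor $N^{1/4}$ is exactly the price of storing only outgoing arcs.

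The existence of light cycles was studied, in the complete graph with exponential lengths, by Mathieu and Wilson [10] and by Ding, Sun and Wilson [6]. We borrow from [6] the division of cycles into those that stay in a strip and those that cross it. The search for a light path in a random tree was studied by Aldous [1] and Pemantle [11], and the relevant survival probability was determined by Gantert, Hu and Shi [7]. Our path search is the greedy rule of [1], analyzed by counting good vertices as in [11]. The funnel adapts the diamond structure that Kelsey and Kohno [9] used to attack hash functions. For cycle finding without lengths, including the birthday bound, see Chen, Randolph, Servedio and Sun [4]. We know of no earlier determination of the cost of finding a negative cycle in a sparse random network.

Section 2 defines the model, and Section 3 states the main theorem. Section 4 proves the lower bound. Section 5 describes and analyzes the algorithm. Section 6 treats access to incoming arcs, and Section 7 treats queue-based algorithms. Section 8 contains concluding remarks.

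## 2. Definitions and notation

Fix a nonnegative integer random variable $D$ with $c=\mathbf ED>1$ and $\mathbf ED^2<\infty$. Fix a bounded real random variable $X$ such that the minimum of its support has probability less than $1/c$. After adding a suitable constant to $X$, there is a $\theta>0$ with
$$c\,\mathbf E\,e^{-\theta X}=1,\qquad \mathbf E\,Xe^{-\theta X}=0 \tag{1}$$
(see [7, Example 1.4]). We assume that this has been done, and put
$$\sigma^2=c\,\mathbf E\,X^2e^{-\theta X},\qquad \kappa=\pi\sigma\sqrt{\theta/2},\qquad N=\exp(\kappa/\sqrt\epsilon).$$
Logarithms are natural, and $A$ is a constant with $|X|+2\le A$.

The *random network* $G$ has vertex set $V=\{1,\dots,n\}$. Each vertex has a *list* of outgoing arcs, whose size is distributed as $D$. Each arc has a uniformly random head and a length $\ell$ distributed as $X-\epsilon$. All these choices are independent, and loops and parallel arcs are allowed. For Poisson $D$ this is the multigraph form of the random digraph with arc probability $c/n$. By (1), $\mathbf EX>0$, so lengths that are symmetric about zero correspond to a fixed $\epsilon>0$.

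A *probe* of a vertex reveals its list. An algorithm may probe any vertex, adaptively and using randomness. It *finds* a cycle if all arcs of the cycle have been revealed. Lower bounds count probes only. Upper bounds count all work, including reporting the cycle, on a RAM with unit-cost arithmetic, rounding and random numbers. Tables are initialized lazily. The algorithm may depend on $\epsilon$ and on the two distributions.

We use the following result, which is Theorem 1.2 of [7] specialized to our setting.

**Theorem 1 ([7]).** *Consider a Galton–Watson tree with offspring distribution $D$ and independent copies of $X$ on its arcs. Let $\varrho(\epsilon)$ be the probability that there is an infinite path from the root on which, for every $j$, the first $j$ values sum to at most $\epsilon j$. Then $\log\varrho(\epsilon)\sim-\kappa/\sqrt\epsilon$ as $\epsilon\to0$.*

## 3. The cost of finding a negative cycle

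Put
$$Q=\sqrt n\,N^{1/4}+N .$$

**Theorem 2.** *For every $0<\gamma<1$ there is an $\epsilon_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $n\ge N^{1+\gamma}$.*

(i) *An algorithm that makes at most $QN^{-\gamma}$ probes finds a negative cycle with probability at most $\gamma$.*

(ii) *There is an algorithm that runs in time at most $QN^{\gamma}$ and finds a negative cycle with probability at least $1-\gamma$.*

**Corollary 1.** *Fix $\epsilon>0$ and $\gamma>0$. There is a constant $C$ such that for large $n$, time $C\sqrt n$ suffices to find a negative cycle with probability $1-\gamma$, and $\sqrt n/C$ probes find one with probability at most $\gamma$.*

*Proof.* The lower bound is the first part of Lemma 4 below. For the upper bound, apply Theorem 2. If $\epsilon>\epsilon_0$, first add $\epsilon-\epsilon_0$ to each length that is read. □

**Corollary 2.** *Fix $0<\alpha<1$ and let $\epsilon=(\kappa/(\alpha\log n))^2$, so that $N=n^\alpha$. The cost of finding a negative cycle is $n^{\max\{1/2+\alpha/4,\ \alpha\}+o(1)}$.*

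Figure 1 summarizes these bounds and those of Sections 6 and 7.

| Algorithms | Fixed $\epsilon>0$ | $N=n^\alpha$, $0<\alpha<1$ |
|---|---|---|
| Optimal, outgoing arcs only | $\Theta(\sqrt n)$ | $n^{\max\{1/2+\alpha/4,\ \alpha\}+o(1)}$ |
| Optimal, incoming arcs too (Poisson $D$) | $\Theta(\sqrt n)$ | $n^{\max\{1/2,\ \alpha\}+o(1)}$ |
| Queue-based | $\Omega(n/\log n)$ | $\Omega(n/\log n)$ |

**Fig. 1.** Summary of bounds

Decreasing $\gamma$ strengthens Theorem 2, so we assume that $\gamma\le1/2$. In Sections 4–6 we put
$$\beta=\gamma/20,\qquad \delta=\beta\epsilon,$$
and take $\epsilon$ sufficiently small. Asymptotic notation refers to $\epsilon\to0$ and is uniform in $n$. Constants may depend on $D$, $X$ and $\gamma$. Note that $1/\delta=O(\log^2N)$.

## 4. Lower bound

We show that a negative cycle consists largely of rare vertices, so an algorithm can only afford a cycle with few arcs. We then show that cycles with few arcs are hard to close.

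### 4.1. Descents and confined cycles

The *shifted length* of an arc is $\ell-\delta$. It is distributed as $Y=X-(1+\beta)\epsilon$, and $|Y|\le A$. Put
$$\omega=\sqrt{2\theta(1+2\beta)\epsilon}\,/\sigma,\qquad W=(1-\beta)\pi/\omega .$$
Then $\theta W=(1-\beta)(1+2\beta)^{-1/2}\log N\ge(1-2\beta)\log N$.

A sequence of $k\ge1$ numbers is *confined* if all its partial sums lie in $[-W,0]$. It is *descending* if the first $k-1$ partial sums lie in $[-W,0]$ and the last is less than $-W$. Let $a_k$ be $c^k$ times the probability that $k$ independent copies of $Y$ form a confined sequence. Define $b_k$ in the same way for descending sequences.

**Lemma 1.** $\sum_k k\,a_k\le N^\beta$ *and* $\sum_k(k+1)\,b_k\le N^{-1+3\beta}$.

*Proof.* Let $f(y)=e^{-\theta y}\cos(\omega(y+W/2))$. On $[-W-A,A]$ the cosine is at least $c_0=\sin(\beta\pi/4)$, since $\omega A\to0$. By (1),
$$c\,\mathbf Ee^{(-\theta+i\omega)Y}=e^{(\theta-i\omega)(1+\beta)\epsilon}\bigl(1-\sigma^2\omega^2/2+O(\omega^3)\bigr)=1-\theta\delta+O(\epsilon^{3/2}).$$
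Multiply by $e^{-\theta y+i\omega(y+W/2)}$ and take real parts. For $y\in[-W,0]$ this gives
$$c\,\mathbf Ef(y+Y)\le(1-\theta\delta/2)f(y).$$

Let $S_k$ be the partial sums, and let $E_k$ be the event that $S_1,\dots,S_k\in[-W,0]$. Since $f$ is positive on $[-W-A,A]$ and $f(0)\le1$, induction gives
$$c^k\,\mathbf E[f(S_k);E_{k-1}]\le(1-\theta\delta/2)^k .$$
We have $f(S_k)\ge c_0$ for a confined sequence and $f(S_k)\ge c_0e^{\theta W}$ for a descending one. The two sums are therefore $O(\delta^{-2})$ and $O(\delta^{-2}N^{-1+2\beta})$. □

A *descent* is a path whose arcs have distinct tails and whose shifted lengths form a descending sequence. A simple cycle is *confined* if its shifted lengths, read from one of its vertices, form a confined sequence. The next lemma uses the argument of Pliss [12].

**Lemma 2.** *If a simple negative cycle with $k$ arcs is not confined, then at least $\delta k/A$ of its vertices start a descent that runs along the cycle.*

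*Proof.* Go around the cycle forever, and let $T_j$ be the total shifted length of the first $j$ arcs. Then $T_{j+k}-T_j=T_k<-\delta k$. Put $M_j=\max_{i\ge j}T_i$, so that $M_0-M_k>\delta k$.

The difference $M_j-M_{j+1}$ is zero unless $M_j=T_j$, and in that case it is at most $T_j-T_{j+1}\le A$. Hence $M_j=T_j$ for at least $\delta k/A$ indices $0\le j<k$. From the corresponding vertices, all partial sums are nonpositive. Since the cycle is not confined, one of the first $k$ of them is less than $-W$. The first such sum ends a descent. □

*Remark 1.* Suppose $N=n^\alpha$ with $\alpha>1$ fixed, and take $\beta$ small. The expected number of descents is at most $n\sum b_k\to0$, and the expected number of vertices on confined cycles is at most $\sum ka_k\le N^\beta$. So with probability tending to one, the negative cycles cover only $n^{o(1)}$ vertices. This explains the range of $n$ in Theorem 2.

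### 4.2. What an algorithm can reveal

By fixing the random choices of the algorithm, we may assume that it is deterministic. We may also assume that it probes exactly $q$ distinct vertices. Given the past, the lists of the unprobed vertices are independent and have their original distribution.

**Lemma 3.** (i) *The algorithm probes a vertex of a confined cycle with probability at most $qN^\beta/n$.* (ii) *The expected number of probed vertices that start a descent is at most $qN^{-1+3\beta}$.*

*Proof.* (i) Consider the first probe that touches a confined cycle, and let $v$ be the probed vertex. Until then, all vertices of that cycle were unprobed. Given the past, the expected number of confined $k$-arc cycles through $v$ on unprobed vertices is at most $ka_k/n$. Indeed, there are $k$ positions for $v$ and at most $n^{k-1}$ choices for the other vertices, and each arc has expected multiplicity $c/n$. Sum over $k$ and over the $q$ probes.

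(ii) Since $W>A$, a descent has at least two arcs. Define
$$Z=\frac cn\sum_P\Pr[\,Y\text{ followed by the shifted lengths of }P\text{ is descending}\,].$$
Here $P$ ranges over the nonempty paths of $G$ with distinct tails, and the probability is over an independent copy of $Y$. Counting paths gives $\mathbf EZ\le\sum b_k$.

Fix $v$ and condition on all lists except that of $v$. This determines whether $v$ is probed. The conditional expected number of descents starting at $v$ is the part of $Z$ contributed by paths that do not use the list of $v$, so it is at most $Z$. The expectation in (ii) is therefore at most
$$\sum_v\mathbf E\bigl[Z\cdot\mathbf 1\{v\text{ is probed}\}\bigr]=q\,\mathbf EZ.\qquad □$$

**Lemma 4.** *Whatever the lengths, the algorithm finds a cycle with probability at most $cq^2/n$. For $L\ge1$, it finds a cycle with at most $L$ arcs with probability at most*
$$\frac{cqL}{n}\Bigl(1+\frac{q^2\,\mathbf ED^2}{n}\Bigr).$$

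*Proof.* The probe that completes a cycle reveals an arc into a probed vertex. Each probe does so with probability at most $cq/n$. This proves the first claim.

Let $I$ be the number of pairs of arcs with a common head among all arcs that the algorithm reveals. The lists, taken in the order of probing, are independent and identically distributed. Hence $\mathbf EI\le q^2\mathbf ED^2/n$.

Just before a probe of $u$, let $U$ be the set of vertices that reach $u$ by at most $L-1$ revealed arcs. A breadth-first in-tree on $U$ has $1+\sum_x(m_x-1)$ leaves, where $x$ ranges over its non-leaves and $m_x$ is the number of tree arcs entering $x$. This is at most $1+I$, so $|U|\le L(1+I)$. To complete a cycle with at most $L$ arcs, the probe must reveal an arc into $U$. Given the past, this has probability at most $c|U|/n$. Take expectations and sum over the probes. □

*Proof of Theorem 2(i).* Let $q\le QN^{-\gamma}$. Since $Q\le2n$, Lemma 3(i) shows that a confined cycle is found with probability $o(1)$. By Lemma 3(ii), with probability at least $1-N^{-\beta}$, at most $qN^{-1+4\beta}$ probed vertices start a descent. In that case, by Lemma 2, every other simple negative cycle that is found has at most
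$$L=qN^{-1+5\beta}$$
arcs.

If $N\ge n^{2/3}$, then $q\le2N^{1-\gamma}$. So $L<1$, and there is no such cycle. Otherwise $q\le2\sqrt nN^{1/4-\gamma}$. By Lemma 4, such a cycle is then found with probability
$$O\bigl(N^{-1+5\beta}(q^2/n+q^4/n^2)\bigr)=O\bigl(N^{-1/2+5\beta}+N^{5\beta-4\gamma}\bigr)=o(1).\qquad □$$

## 5. The funnel algorithm

### 5.1. Exploration

We first arrange that the algorithm sees independent branching processes. Put $B=\lceil QN^{\gamma/2}\rceil$ and $\eta=B/n$. Inequality (2) below shows that $\eta=o(1)$.

The algorithm *registers* vertices and numbers them consecutively. It probes only registered vertices, and a registered vertex is *open* until it is probed. Any unregistered vertex may be registered as a new *root*.

Each arc that is read receives a *tag*. Suppose $j$ vertices are registered at that moment. If the head of the arc is registered, the tag is its number. Otherwise the tag is drawn uniformly from $\{j+1,\dots,n\}$. The tags are thus independent and uniform on $\{1,\dots,n\}$. An arc with tag greater than $B$ is a *tree arc*. Its head is registered and becomes a *child* of its tail. The algorithm gives up rather than register more than $B$ vertices.

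Until the algorithm gives up, the following two statements hold.

- The tree arcs are explored as in a forest of independent Galton–Watson trees, in which each of the $D$ arcs of a vertex is retained with probability $1-\eta$.
- If $T$ is a set of registered vertices, then the first arc of the next probed vertex exists and enters $T$ with probability $p_1|T|/n$, where $p_1=\Pr[D\ge1]$.

Our estimates concern the run up to the moment, if any, when it gives up. We bound the probability of giving up at the end.

### 5.2. Two search procedures

Put $\lambda=\min\{2,(1+c)/2\}$ and $g=\lceil\log_\lambda n\rceil+1$.

The procedure GROW$(U,R)$ takes a set $U$ of open vertices. While $|U|<R$, it probes all of $U$ and replaces $U$ by the set of their children. It fails if such a step multiplies $|U|$ by less than $\lambda$. Otherwise it returns $R$ open vertices. It makes $O(R)$ probes and at most $g$ steps.

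**Lemma 5.** *There is a constant $p_0>0$ such that GROW succeeds with probability at least $p_0$ from one vertex, for every $R$. From $k$ vertices it fails with probability $O(e^{-\Omega(k)})$.*

*Proof.* The number of children of a vertex is nonnegative, with mean at least $\lambda+(c-1)/4$ and second moment at most $\mathbf ED^2$. Apply the exponential Markov inequality, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. It shows that a step from $k$ vertices fails with probability $e^{-\Omega(k)}$. The sizes increase strictly, so summing gives the second claim.

Since $\Pr[D\ge2]>0$, with probability bounded away from zero every vertex has at least two children during any fixed number of initial steps. Together with the second claim, this gives the first. □

The procedure SEARCH$(H)$ uses integer arc *weights* and a supply of open *start vertices*. A start vertex gets label zero, and a child gets the label of its parent plus the weight of the arc. At each step, the procedure probes an open vertex of smallest label among those it has labeled, provided that this label is negative. If there is none, it probes a new start vertex. It stops as soon as an open vertex $z$ has label at most $-H$, and returns the tree path from a start vertex to $z$. This is Dijkstra's selection rule with restarts.

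**Lemma 6.** (i) *With all weights equal to $-1$, SEARCH$(H)$ makes at most $H/p_0$ probes in expectation.* (ii) *With weights $\lceil\ell/\delta\rceil$ and $\eta H\le1/2$, it makes at most $HN^{1+2\beta}$ probes in expectation, and the returned path has length at most $-\delta H$.*

*Proof.* Call a vertex *good* if it starts a path of $H$ tree arcs whose first $j$ arcs have weight at most $-j$, for every $j\le H$. Let $\rho$ be the probability of being good. When a vertex is chosen for probing, its subtree is unexplored, so it is good with probability $\rho$ given the past.

Suppose a good vertex with label $x$ is probed. Until the search stops, the first unprobed vertex on its path is open and has label at most $x-1$. So every later probe is of a vertex with label at most $x-1$. Probed vertices have labels in $\{0,-1,\dots,-H+1\}$, and therefore at most $H$ of them are good. It follows that the expected number of probes is at most $H/\rho$.

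In case (i), $\rho\ge p_0$ by Lemma 5. In case (ii), consider the tree before any arcs are discarded. By Theorem 1, with probability $\varrho((1-2\beta)\epsilon)\ge2N^{-1-2\beta}$ it has an infinite path whose first $j$ arcs have length at most $-2\delta j$, for every $j$. These arcs have weight at most $-j$. The first $H$ arcs of the path are all retained with probability at least $1-\eta H\ge1/2$. Thus $\rho\ge N^{-1-2\beta}$. Finally, the length of an arc is at most $\delta$ times its weight. □

We keep the labels in buckets. The smallest label decreases by $O(1/\delta)$ per probe, so SEARCH takes $O(1/\delta)$ amortized time per probe, plus constant time per arc.

### 5.3. Building the funnel

Let $K$ be the power of two with $\sqrt N\le K<2\sqrt N$, and put
$$L=\lceil Q/N\rceil,\qquad R=\lceil\sqrt{n/K}\,\rceil .$$
Then $KL\ge Q/\sqrt N\ge n/Q$ and $R\ge N^{1/4}/2$. Each of $KL$, $KR$ and $n/R$ is $O(Q)$.

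A *funnel of radius $r$* consists of a set of *members* and a set of $R$ open vertices, the *ports*, such that every member reaches every port by at most $r$ revealed arcs.

**Lemma 7.** *With $O(QN^{2\beta})$ expected probes and failure probability $o(1)$, one can build a funnel with $KL$ members and radius $r=L+g+3g\log_2K$.*

*Proof.* Run SEARCH$(L)$ with weights $-1$, using new roots as start vertices. Then run GROW$(\{z\},R)$ from the end $z$ of the returned path. On success we have a funnel of radius $L+g$, whose members are the $L$ path vertices before $z$. Repeat until there are $K$ funnels. They are disjoint, and the expected number of probes is $O(K(L+R))=O(Q)$.

Next merge the funnels in $\log_2K$ rounds. In a round with $2k$ funnels, call $k$ of them *active* and the others *passive*. For $i=k,k-1,\dots,1$, merge the next active funnel with one of the $i$ remaining passive funnels as follows.

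1. Apply GROW to the ports of the active funnel to obtain $R_i=\lceil N^\beta n/(iR)\rceil$ open vertices.
2. Probe these vertices one at a time. Whenever the first arc of the probed vertex enters an open port $z$ of a remaining passive funnel, run GROW$(\{z\},R)$.
3. At the first success, unite the members of the two funnels, and take the $R$ returned vertices as ports.

All members of both funnels reach $z$, and a round increases the radius by at most $2g+1\le3g$.

We declare failure if step 1 fails, if some passive funnel uses up half of its ports, or if step 2 ends without a success. For a given funnel, the first two events have probability $O(e^{-\Omega(R)})$ by Lemma 5. As long as they have not occurred, each probe in step 2 leads to a success with conditional probability at least $p_0p_1iR/(2n)$. So the third event has probability at most $\exp(-p_0p_1N^\beta/2)$. There are fewer than $K$ merges, and the total failure probability is $o(1)$.

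The expected number of probes in a round is $O(KR+\sum_iR_i)=O(QN^\beta\log N)$. □

### 5.4. Closing the cycle

Let $r$ be as in Lemma 7, and put $H=\lceil A(r+3g)/\delta\rceil$.

We have $g=O(L\log N)$. Indeed, if $N\le\sqrt n$ then $L\ge n^{1/8}$, and otherwise $g=O(\log N)$. Hence $H=O(L\log^4N)$, and so $H\le N^\beta Q/N$. Since $Q^2\le2n\sqrt N+2N^2$ and $N/n\le N^{-\gamma}$,
$$\eta H\le2N^{\gamma/2+\beta}\frac{Q^2}{nN}\le4N^{\gamma/2+\beta}\Bigl(N^{-1/2}+\frac Nn\Bigr)=o(1).\tag{2}$$

*Proof of Theorem 2(ii).* Build the funnel of Lemma 7 and continue as follows.

1. Apply GROW to its ports to obtain $\lceil QN^{4\beta}\rceil$ start vertices.
2. Run SEARCH$(H)$ with weights $\lceil\ell/\delta\rceil$. From the end $z$ of the returned path run GROW$(\{z\},\lceil QN^\beta\rceil)$. Repeat this step, with unused start vertices, until GROW succeeds.
3. Probe the returned vertices until an arc enters a member $w$ of the funnel.

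Step 1 fails with probability $o(1)$. By Lemma 6 and (2), the searches of step 2 make at most $HN^{1+2\beta}/p_0=O(QN^{3\beta})$ probes in expectation. They therefore exhaust the start vertices with probability $O(N^{-\beta})$. Step 3 fails with probability at most
$$\exp(-p_1KL\cdot QN^\beta/n)\le\exp(-p_1N^\beta).$$

On success we have a closed walk of revealed arcs. It leads from $w$ through the funnel to a start vertex, along the returned path to $z$, and back to $w$. Its length is at most
$$A(r+g)-\delta H+A(g+1)<0 .$$
We recover the walk from the parent pointers and the recorded merges. We then split it into simple cycles in linear time, and report a negative one.

The expected total number of probes is $O(QN^{4\beta})$. By Wald's identity, the same bound holds for the expected numbers of arcs read and of vertices registered. Since $4\beta<\gamma/2$, the algorithm gives up with probability $o(1)$. Its expected running time is $O(QN^{4\beta}/\delta)$, so stopping it at time $QN^\gamma$ loses only probability $o(1)$. □

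## 6. Access to incoming arcs

The funnel replaces a backward search, which adjacency lists do not support. A *two-way probe* reveals the arcs entering a vertex as well as those leaving it.

**Theorem 3.** *Let $D$ be Poisson, and allow two-way probes. Then Theorem 2 holds with $Q$ replaced by $Q'=\sqrt n+N$, and Corollary 1 holds unchanged.*

*Proof.* The numbers of arcs on the ordered pairs of vertices are independent Poisson variables of mean $c/n$. Given the past, this remains true for the pairs of unprobed vertices.

We start with the lower bounds. Ignoring directions, the revealed graph remains a forest until a probe reveals a loop, a new arc whose other end has been seen before, or two new arcs with the same other end. During $q$ probes the expected number of vertices seen is $O(q)$. So a cycle is found with probability $O(q^2/n)$. This gives the lower bound of Corollary 1, and that of Theorem 2 when $N\le\sqrt n$.

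If $N>\sqrt n$, then $q\le2N^{1-\gamma}$. By Lemma 2, an algorithm that finds a negative cycle probes a vertex of a confined cycle or of a descent. At the first such probe, all vertices of that cycle or descent were still unprobed. Counting as in Lemma 3(i) bounds the probability by
$$q\Bigl(\frac1n\sum ka_k+\sum(k+1)b_k\Bigr)=o(1).$$

For the upper bound, use Section 5.1 with $B=\lceil Q'N^{\gamma/2}\rceil$. Put $H=\lceil3Ag/\delta\rceil$ and $R=\lceil\sqrt nN^\beta\rceil$. Considering the cases $N\le n^{1/4}$ and $N>n^{1/4}$ shows that $gN=O(Q'\log N)$. Hence $H\le N^\beta Q'/N$, and (2) holds because $Q'\le Q$.

Ignoring incoming arcs, run SEARCH$(H)$ with weights $\lceil\ell/\delta\rceil$ from new roots, followed by GROW$(\{z\},R)$. Repeat until there are $\lceil\log N\rceil$ successes. Each success gives a root and $R$ open vertices that it reaches by paths of length at most $Ag-\delta H$.

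Now ignore outgoing arcs, and run GROW backward from these roots in turn, with target size $R$. The children of a vertex are the unregistered tails of its incoming arcs, and they are registered as they are found. Given the past, their number dominates a binomial variable with parameters $n-B$ and $1-e^{-c/n}$, whose mean is $c-o(1)$. So the proof of Lemma 5 applies, and with probability $1-o(1)$ some backward run succeeds.

The arcs from the $R$ forward vertices of that root to its $R$ backward vertices have not been examined. With probability $1-e^{-cR^2/n}=1-o(1)$ there is such an arc, and probing the forward vertices reveals it. It closes a walk of length at most $A(2g+1)-\delta H<0$. The expected number of probes is $O(Q'N^{4\beta})$, and the proof ends as in Section 5.4. □

## 7. Queue-based labeling algorithms

We use the terminology of [5] for the scanning method. Call a scanning algorithm *queue-based* if it has a FIFO queue, initially containing the source $s$, with the following properties.

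- A vertex is scanned for the first time only on being removed from the queue.
- Vertices are appended only when they become labeled. A vertex that becomes labeled for the first time is always appended.
- A removed vertex is scanned at once, unless it has been declared unreached because the label of one of its ancestors in the parent graph decreased.

The Bellman–Ford–Moore algorithm and Tarjan's algorithm are queue-based. So is Pallottino's algorithm, with or without subtree disassembly, with respect to its queue of vertices that have never been scanned.

**Theorem 4.** *Run a queue-based algorithm on $G$ from a fixed source, with arbitrary arc lengths. Let $n\to\infty$ and $q=o(n/\log n)$. With probability $1-o(1)$, the arcs leaving the first $q$ distinct scanned vertices contain no cycle.*

*Proof.* We may assume that $q\to\infty$. Take a Galton–Watson tree $\mathcal T$ with offspring distribution $D$. Give its root the *name* $s$, and give the other nodes independent uniform names from $V$. Traverse $\mathcal T$ breadth first. Call a node a *repeat* if its name has already been met, and skip the descendants of repeats. Let the children of the first occurrence of $v$ define the list of $v$. This generates the part of $G$ reachable from $s$.

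Let $t$ be the least depth such that $\mathcal T$ has at least $2q$ nodes of depth at most $t$. If there is no such depth, let $t$ be the height of $\mathcal T$. Let $M$ be the number of nodes of depth at most $t+1$. Almost surely, either $\mathcal T$ is finite or its generation sizes are asymptotic to a positive multiple of $c^j$ [2, Chapter I]. Hence $t=O(\log n)$ and $M=O(q)$, so $\mu=M(t+1)/n\to0$ almost surely.

Condition on $\mathcal T$. Let $V_j$ be the set of vertices within $j$ arcs of $s$. A simple cycle in $V_t$ must use some arcs that correspond to repeats, say $x_1,\dots,x_k$ in cyclic order. The first occurrence $y_i$ of the name of $x_i$ is a proper ancestor of $x_{i+1}$, with indices modulo $k$. These $2k$ nodes are distinct. They can be chosen in at most $(M(t+1))^k$ ways, and their names agree as required with probability $n^{-k}$. So $V_t$ contains a cycle with probability at most $\sum_{k\ge1}\mu^k=o(1)$.

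It remains to show that the first $q$ distinct scanned vertices lie in $V_t$. This is clear if $\mathcal T$ has fewer than $2q$ nodes. Otherwise, call a node of depth at most $t$ *clean* if no node on the path from the root to it shares its name with another node of depth at most $t+1$. A given node fails to be clean with probability at most $\mu$. So with probability at least $1-2\mu$ there are at least $q$ clean nodes. We identify clean nodes with their names. Each has exactly one arc entering it from $V_t$, except for $s$, which has none.

Give the initial queue entry generation zero. Give any later entry generation $j+1$ if the entry most recently removed before its insertion had generation $j$. By induction, only vertices of $V_j$ are scanned before generation $j+1$ begins. Until generation $t+1$ begins, each clean vertex therefore receives a label only once, and its ancestors are clean. So it is never declared unreached, and if its depth is $j$ it is scanned in generation $j$. Thus all clean vertices are scanned before any vertex outside $V_t$. □

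Every arc of the parent graph leaves a scanned vertex. Theorem 4 therefore applies to every method of finding a cycle in the parent graph, including those with immediate detection.

## 8. Concluding remarks

A negative cycle for the lengths $X-\epsilon$ is a cycle whose mean $X$-length is less than $\epsilon$. So Theorem 2 also gives the cost of finding a cycle whose mean is within $\epsilon$ of the threshold value, or better.

The Rand-5 networks of [5] contain a planted Hamiltonian cycle, so they are not exactly in our model. For mean degree five and lengths uniform on $[x,32000]$, equation (1) puts the threshold at $x\approx-2540$. This agrees with the experiment, in which all four codes are slowest at $x=-2000$ and are faster at $x=-4000$.

Theorem 4 does not cover the Goldberg–Radzik algorithm, which explores admissible arcs depth first. Its advantage in [5] is largest at $x=-8000$, where the negative arcs have mean out-degree exactly one. An analysis of that algorithm would be of interest, as would an upper bound matching Theorem 4.

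Our bounds are asymptotic. We have not determined the factor $N^{o(1)}$, and we have not implemented the funnel algorithm. The results do suggest an experiment. Dijkstra's selection rule is usually avoided when lengths are negative, yet it is the rule that finds the negative path in our algorithm. It may be worth testing on inputs that are expected to contain many negative cycles.
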